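# Learning in Local Networks When Agents Take Turns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Tan show that agents who know only their local networks, and who all report in every period, form correct Bayesian beliefs in social quilts. I keep their updating rule and their messages, but let agents speak at different times. The schedule obeys one local restriction, which is empty in a social quilt: two linked agents with two unlinked common neighbors never speak in the same period. Suppose that there are finitely many signals and that none rules out a state. The agents reach the Bayesian posterior in finite time, under every such schedule in which everyone keeps speaking, if and only if every *loop of cliques* lies within some agent's local network. This condition can be checked in polynomial time, and it allows any network to appear as a subnetwork. Estimates are correct in every period, for all such schedules and all information structures, if and only if there is no loop. This second result contains the social quilt theorem.

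JEL: D83, D85

Keywords: locally Bayesian learning, local networks, turn-taking, double counting.

## 1 Introduction

People in a conversation usually take turns, and this helps listeners tell news from repetition. Suppose two of your friends, who know each other, have heard the same rumor. If their messages reach you together, you may count two pieces of evidence. If the second friend speaks after the first and adds nothing, you count one.

Li and Tan (2016, 2020) study agents who know only their neighbors and the links among them. Each agent reports her belief, predicts her neighbors' reports, and treats any surprise as new information. Their main theorem (Li and Tan 2016, Proposition 4) says that this procedure is correct in every period when the network is a social quilt. A social quilt excludes two configurations. One is a simple circle, that is, a chordless circle of at least four agents. The other is a linked pair with two unlinked common neighbors, which I call a *hinge*. Li and Tan also show that either configuration causes mistakes. So as long as everyone speaks at once, their class of networks cannot be enlarged.

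This paper extends their theorem to all schedules in which the two agents of a hinge do not speak together. It determines exactly which networks guarantee correct learning under these schedules, for both notions of correctness that Li and Tan consider.

First, hinges become harmless. If there is no simple circle, each agent always holds the Bayesian posterior given all the signals that could have reached her. A social quilt has no hinge, so everyone may speak in every period, and the original theorem is a special case.

Second, and this is the main result, many networks with simple circles reach the exact Bayesian posterior after finitely many mistakes. Mistakes circulate along *loops*, which resemble circles whose positions are filled by cliques. A loop is *moderated* if one agent's local network contains all its members. When no signal rules out a state, learning succeeds under every permitted schedule in which everyone keeps speaking if and only if every loop is moderated. Different loops may have different moderators, and moderators follow the same rule as everyone else.

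Third, if speakers are drawn at random one at a time, exact learning occurs almost surely in a still larger class, which includes all dismantlable networks.

The closest work is Li and Tan (2016, 2020), whose procedure I use. Li and Tan (2021) obtain correct learning in social quilts with limited depths of reasoning. Subtracting shared information is also the idea behind the channel filter for tree networks (Grime and Durrant-Whyte 1994). Thompson and Durrant-Whyte (2010) treat 2-trees using richer messages. Hamdi and Krishnamurthy (2013), Eyster and Rabin (2014), and Hązła et al. (2021) study how to undo repetition when the observation structure is known.

Several tools are borrowed. The proof for networks without simple circles uses the separator argument of Dirac (1961). The conserved sum in Section 3 is an Euler integral, which Baryshnikov and Ghrist (2009) use to count without duplication. The directed graph in that section was suggested by the chains of Anick (1986). Passing from one successful finite schedule to almost sure success is standard for gossip algorithms (Shi et al. 2016).

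Section 2 sets up the model and Section 3 derives its basic properties. Section 4 contains the characterizations, and Section 5 considers extensions. Proofs are in the Appendix.

## 2 A learning procedure with turn-taking

### 2.1 Model setup

A set $g$ of $L\ge 2$ agents is linked in a connected undirected network with diameter $D$. Agent $i$ has neighbors $\mathrm N_i$. She knows $g_i=\mathrm N_i\cup\{i\}$ and the links inside it. A *clique* is a nonempty set of pairwise linked agents. For a clique $K$, write
$$g_K=\bigcap_{i\in K}g_i,\qquad K+h=K\cup\{h\}.$$
Thus $h\in g_K$ exactly when $K+h$ is a clique.

The state is uniform on $\{s_1,\dots,s_N\}$. In each period $t=0,\dots,T-1$, agent $i$ receives a signal $x^i_t$ from a finite set. Given the state, signals are independent, and each agent's signal distribution is constant over time. With probability $\psi^i_0\in(0,1)$ in every state, her signal takes an uninformative value. Its other values are informative. Unless stated otherwise, $1\le T<\infty$. Signals have *full support* if each value has positive probability in every state.

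A *schedule* is a sequence of sets $B_0,B_1,\ldots\subseteq g$, chosen independently of the state and signals. In period $t$, each agent in $B_t$ reports her current estimate to all her neighbors. Then signals arrive.

The agents also form estimates of their neighbors' estimates, and so on to higher orders. Li and Tan (2016, proof of Proposition 1) show that a higher-order estimate depends only on the set of distinct agents involved, which is a clique. I therefore index estimates by cliques. Agent $i$'s own estimate is $p^i_t=p^{\{i\}}_t$, and her estimate of $j$'s estimate is $p_t^{\{i,j\}}$. All estimates start at the prior and are updated by
$$
p^K_{t+1}(n)\ \propto\ p^K_t(n)\,\phi^K_t(n)\prod_{h\in B_t\cap g_K}\frac{p^h_t(n)}{p^{K+h}_t(n)}. \tag{1}
$$
Here $\phi_t^{\{i\}}(n)=\Pr(x^i_t\mid s_n)$ for $t<T$, and $\phi^K_t=1$ otherwise. By convention $0/0=0$.

When $B_t=g$, rule (1) is the procedure in Li and Tan (2016, equations (4)–(6)). The only change is that a silent neighbor contributes no factor. Agent $i$ can compute $p^K_t$ for every $K\ni i$ from her local network, her signals, and the reports she hears.

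**Definition 1.** Two linked agents form a *hinge* if they have two common neighbors who are not linked to each other. A schedule is *orderly* if no $B_t$ contains a hinge. It is *fair* if every agent speaks infinitely often.

A social quilt is exactly a network with no hinge and no simple circle (Li and Tan 2016, Lemma 1).

Under a fair schedule, time after the last signal is measured in *rounds*. Put $T_0=T$. Let $T_{r+1}$ be the first date such that everyone has spoken during periods $T_r,\dots,T_{r+1}-1$. If everyone always speaks, then $T_r=T+r$.

The signals that could have reached agent $i$ by date $t$ are indexed by the set $X^i_t$, where $X^i_0=\emptyset$ and
$$X^i_{t+1}=X^i_t\cup\{(i,t)\}\cup\bigcup_{h\in B_t\cap \mathrm N_i}X^h_t .$$
The element $(i,t)$ is omitted for $t\ge T$.

Learning is *strongly Bayesian* if $p^i_t$ always equals the posterior given the signals in $X^i_t$. It is *Bayesian* if, for every realization, all agents eventually hold the posterior given all signals. With $B_t=g$, these are Li and Tan's two notions.

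### 2.2 Remarks and two examples

Every schedule with one speaker per period is orderly. Orderliness can also be arranged locally, because both agents of a hinge can see that they form one. In each period, let every agent draw an independent uniform number and speak if it exceeds those of all her hinge partners. This schedule is orderly and almost surely fair. In a social quilt, it has everyone speak in every period.

**Example 1.** *Turn-taking prevents a mistake.* There are four agents, and all pairs except $k,k'$ are linked. The other two agents, $i$ and $j$, form a hinge. Only $k'$ has an informative signal. Under simultaneous reporting, $k$ oscillates forever (Li and Tan 2016, Example 2). Now let $k',i,j$ speak in that order. Agent $k$ learns the signal from $i$, and she knows that $j$ heard $i$ too. So $j$'s report is what she expects, and she counts the signal once. $\diamond$

**Example 2.** *A moderator repairs a mistake.* Agents $1,2,3,4$ form a simple circle, and $m$ is linked to all four. Only agent 1 has an informative signal. After $1,2,4$ speak, agent 3 has counted it twice and believes that $m$ has done the same. But $m$ heard agent 1 and counted it once. When $m$ speaks, agent 3 reads the shortfall as contrary evidence, which removes exactly the extra copy. $\diamond$

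## 3 Main properties

Suppose signals have full support. Fix two states $s_n,s_{n'}$ and put $z^K_t=\log\big(p^K_t(n)/p^K_t(n')\big)$. Let $\lambda^i_t$ be the corresponding log-likelihood ratio of $x^i_t$, with $\lambda^i_t=0$ for $t\ge T$. On real arrays $z=(z^K)$ indexed by cliques, define
$$(R_hz)^K=\begin{cases}z^h-z^{K+h}&\text{if }h\in g_K,\\0&\text{otherwise,}\end{cases}\qquad P_h=I+R_h .$$
Let $e_i$ be the array that equals one at $\{i\}$ and zero elsewhere. Rule (1) becomes
$$z_0=0,\qquad z_{t+1}=z_t+\sum_{h\in B_t}R_hz_t+\sum_i\lambda^i_te_i. \tag{2}$$
Define
$$\sigma(z)=\sum_K(-1)^{|K|-1}z^K,\qquad \chi=\sum_K(-1)^{|K|-1}.$$
The number $\chi$ is the *Euler characteristic* of the network.

**Lemma 1.**

1. *Each $R_h$ vanishes on constant arrays, and $\sigma(R_hz)=0$ for every $z$.*
2. *If $c\notin g_h$, then $P_hR_c=R_c$.*
3. *Consider a run of periods with no new signals, in which agents speak one at a time and all report the same log-odds $v$. Once $h$ has spoken, $z^K=v$ for all $K\ni h$ for the rest of the run.*

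The next step is to follow disagreements backward in time. A *pair* $(A,C)$ consists of two cliques whose union is a clique. Its *gap* is the linear functional $d_{A,C}(z)=z^A-z^{A\cup C}$.

**Lemma 2.** *For every pair $(A,C)$ and agent $h$,*
$$d_{A,C}R_h=\begin{cases}-d_{A+h,\,C}&\text{if }h\in g_A\cap g_C,\\ d_{\{h\},\,A}&\text{if }h\in g_A\setminus g_C,\\ 0&\text{if }h\notin g_A.\end{cases}$$

This defines a directed graph $\Gamma$ on pairs. The first case gives a *growth arc* $(A,C)\to(A+h,C)$. The second gives a *step arc* $(A,C)\to(\{h\},A)$. A *component* will mean a strongly connected component of $\Gamma$. Closed walks in $\Gamma$ that use a step arc correspond to the following objects in the network.

**Definition 2.** A *loop* is a cyclic sequence of cliques $K_1,\dots,K_\ell$ such that, for every $r$ modulo $\ell$,
$$K_r\cup K_{r+1}\text{ is a clique},\qquad K_{r-1}\cup K_{r+1}\text{ is not a clique}.$$
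Cliques may overlap or recur. The *members* of the loop are the agents in $\bigcup_rK_r$. Agent $m$ *moderates* the loop if all its members lie in $g_m$. The network is *moderated* if each of its loops has a moderator.

**Lemma 3.**

1. *The network has no loop if and only if it has no simple circle, that is, if and only if it is chordal.*
2. *If a component contains both ends of a step arc, then the agents appearing in its pairs are exactly the members of some loop.*
3. *A walk in $\Gamma$ meets at most $2L^4$ components.*

## 4 Bayesian learning outcomes beyond social quilts

**Theorem 1.**

1. *Learning is strongly Bayesian for every orderly schedule and every information structure if and only if the network has no loop.*
2. *Fix any information structure with full support. Learning is Bayesian under every fair orderly schedule if and only if the network is moderated.*

Propositions 1 and 2 give sufficiency, with bounds on the time needed. Propositions 3 and 4 give necessity in stronger forms.

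### 4.1 Networks without loops guarantee strong Bayesian learning

**Proposition 1.** *Suppose the network has no simple circle and the schedule is orderly. Full support is not required. For every clique $K$ and date $t$, the estimate $p^K_t$ is the posterior given the signals in $\bigcap_{i\in K}X^i_t$. In particular, learning is strongly Bayesian. If the schedule is also fair, everyone holds the posterior given all signals from date $T_D$ on.*

To see why, consider an agent whom a signal has not yet reached. Without simple circles, any two of her neighbors who have the signal form a hinge. So only one of them speaks at a time, and she sees the others hear that report.

In a social quilt, the schedule $B_t=g$ is orderly and $T_D=T+D$. Proposition 1 then gives the strongly Bayesian learning and the stopping date in Li and Tan's theorem. It also covers networks with many hinges. One example is a fully linked core whose peripheral agents, unlinked to one another, each know an arbitrary nonempty part of the core.

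### 4.2 Moderated networks guarantee Bayesian learning

**Proposition 2.** *Suppose the network is moderated and signals have full support. Under every fair orderly schedule, all estimates of all orders equal the posterior given all signals from date $T_{6L^4}$ on.*

The proof clears the gaps one component of $\Gamma$ at a time. Once the components reachable from a given component are clear, three more rounds suffice for it. When all gaps are zero, the agents agree. By Lemma 1, their common log-odds multiplied by $\chi$ equals the Bayesian log-odds. It remains to show that $\chi=1$.

Agent $v$ is *dominated* if $g_v\subseteq g_w$ for some $w\ne v$. A network is *dismantlable* if successive deletions of dominated agents reduce it to one agent (see Nowakowski and Winkler 1983).

**Lemma 4.** *A moderated network is dismantlable, and $\chi=1$.*

**Example 3.** *Communities with leaders.* Start with a chordal network of leaders. Give each leader a community of followers. Followers are linked to their leader, are linked arbitrarily among themselves, and have no other links.

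This network is moderated. By Lemma 3, every loop contains a follower, say in $K_r$. Then $K_{r-1}$, $K_r$ and $K_{r+1}$ contain only members of her community and possibly its leader. Since $K_{r-1}\cup K_{r+1}$ is not a clique, $K_{r+1}$ also contains a follower. Continuing around the loop shows that this leader moderates it. $\diamond$

So every network occurs as an induced subnetwork of a moderated one. Unlike social quilts, moderated networks cannot be described by forbidden induced subnetworks.

Li and Tan's conclusion that the agents learn the true state extends as well.

**Corollary 1.** *Suppose the network is moderated, signals have full support, and $T=\infty$. Let the schedule be orderly, with everyone speaking in any $b$ consecutive periods. Then each agent's log-odds stay within a constant of those of an observer who sees all signals as they arrive. If every two states are distinguished by some agent's signal distribution, all agents learn the true state almost surely, at the observer's exponential rate.*

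### 4.3 When Bayesian learning fails

**Proposition 3.** *Suppose some loop has no moderator. Then there are an agent $j$, a number $b$, and a schedule with one speaker per period, in which everyone speaks in any $b$ consecutive periods, with the following property. For every full-support information structure and every finite $T\ge1$, some agent's estimates fail to converge to the Bayesian posterior with probability at least $\min\{\psi_0^j,1-\psi^j_0\}$. They fail whenever $x^j_0$ is the only informative signal.*

Without a moderator, each agent is out of earshot of some member of the loop. The schedule can therefore let her speak while a mistake is somewhere she cannot affect it.

**Example 4.** *Checking circles is not enough.* Take six agents $1,1',2,2',3,3'$, with every pair linked except $11'$, $22'$ and $33'$. Each simple circle consists of two of these three pairs and is moderated by either remaining agent. But $\{1,3\},\{2\},\{1',3'\},\{2'\}$ is a loop with no moderator. $\diamond$

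For strong Bayesian learning, the obstacles do not depend on rule (1). Allow an arbitrary rule, under which an agent's estimate may depend on her signals, the reports she has heard, the whole network, the schedule, and the information structure. Speakers still report their estimates.

**Proposition 4.** *There is a two-state, full-support information structure for which the following hold.*

1. *If the network has a simple circle, there is a schedule with one speaker per period under which no rule is strongly Bayesian.*
2. *If $B\subseteq g$ contains a hinge, there is a schedule using only $B$ and single speakers under which no rule is strongly Bayesian.*

## 5 Extensions and discussions

### 5.1 Random speakers

The schedule in Proposition 3 is chosen to keep a mistake alive. A random schedule can do better. Call a network *reducible* if its agents can be listed so that, for each agent except the last, her later neighbors induce a subnetwork with Euler characteristic one.

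**Proposition 5.** *Every dismantlable network is reducible. Suppose the network is reducible and signals have full support. Let one speaker be drawn independently in each period, from a fixed distribution that gives every agent positive probability. Then learning is Bayesian almost surely, and the expected time needed is finite.*

For example, place agents on the cells of a rectangular board, and link cells that share a side or a corner. Each cell in the top row is dominated by the cell below it, and a single row is a path. So this network is dismantlable. With at least three rows and four columns, it has a simple circle through two agents at distance three, so it is not moderated. Random turn-taking succeeds there, although some fair schedule fails.

### 5.2 Checking the condition

A network may have exponentially many cliques, but small ones suffice to test it.

**Proposition 6.** *If some loop has no moderator, then some loop whose cliques have at most three agents has no moderator. Whether a network is moderated can be decided in time polynomial in $L$.*

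### 5.3 Concluding remarks

Under orderly schedules, the two impediments identified by Li and Tan play different roles. Hinges alone cause no mistakes. Loops cause mistakes, and these are guaranteed to end exactly when every loop has a moderator.

I do not claim that the bound $6L^4$ is sharp, and Proposition 5 gives only a sufficient condition. The schedule in Proposition 3 may let an agent speak several times in one round. I have not characterized the networks that succeed whenever everyone speaks exactly once per round.

## Appendix: Proofs

**Proof of Lemma 1.** (1) The claim about constant arrays is immediate. In $\sigma(R_hz)$, match each clique $K$ such that $h\in g_K\setminus K$ with $K+h$. Their terms cancel. The only remaining term, for $K=\{h\}$, is zero.

(2) The array $R_hy$ depends only on the entries $y^K$ with $h\in K$. These vanish for $y=R_cz$, because $c\notin g_K$. Hence $R_hR_c=0$.

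(3) When $h$ speaks, each entry with $h\in K$ becomes $z^K+v-z^K=v$. A later speaker $k$ either leaves that entry alone or adds $v-z^{K+k}$, which is zero because $h\in K+k$. ∎

**Proof of Lemma 2.** Note that $g_{A\cup C}=g_A\cap g_C$. In the first case,
$$d_{A,C}(R_hz)=(z^h-z^{A+h})-(z^h-z^{(A\cup C)+h})=-d_{A+h,C}(z).$$
In the second case only the first bracket is present, and it equals $d_{\{h\},A}(z)$. In the third case neither is present. ∎

**Proof of Lemma 3.** (1) A simple circle is a loop of single agents. Conversely, Dirac (1961) shows that every nonempty finite chordal graph has a vertex whose neighbors are pairwise linked. If a chordal network had a loop, we could apply this to the subnetwork induced by its members. If the resulting agent lies in $K_r$, then $K_{r-1}\cup K_{r+1}$ is a clique, a contradiction.

(2) Take a closed walk that visits every pair of the component and uses a step arc. List the first coordinates of the pairs from which it takes step arcs as $K_1,\dots,K_\ell$, cyclically. The walk steps from $(K_r,K_{r-1})$ to $(\{h\},K_r)$ with $h\notin g_{K_{r-1}}$, and then grows to $(K_{r+1},K_r)$. So $K_r\cup K_{r+1}$ is a clique and $K_{r-1}\cup K_{r+1}$ is not. Every coordinate visited is a subset of some $K_r$, and every $K_r$ is visited.

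(3) Let the walk have $q$ step arcs, the $r$th ending at $\pi_r=(\{h_r\},K_{r-1})$. Then $h_r\notin K_{r-1}$. For $r<q$, we have $h_r\in K_r$, and the next step arc starts from $(K_r,K_{r-1})$.

For $0\le r\le q-2$, choose $a_r\in K_r$ with $h_{r+2}\notin g_{a_r}$. Give each $r\in\{1,\dots,q-2\}$ the label $(a_{r-1},h_r,a_r)$. Since $h_r\ne a_{r-1}$, there are at most $L^2(L-1)$ labels.

Suppose $r<s$ have the same label. Then $s\ge r+2$, because $h_{r+1}\neq h_r$. Moreover, $\Gamma$ contains the walk
$$\pi_s\to(\{h_r,a_r\},K_{s-1})\to(\{h_{r+1}\},\{h_r,a_r\})\to\cdots\to(K_{r+1},\{h_r,a_r\})\to\pi_{r+2}.$$
The second arc is a step because $a_{r-1}=a_{s-1}\in K_{s-1}$. The last is a step by the choice of $a_r$. The others are growth arcs. So $\pi_s$ lies in the component of $\pi_{r+2}$.

Taking $r$ to be the first index with a given label shows that each label accounts for at most two components. The pairs $\pi_1,\dots,\pi_q$ therefore occupy at most $2L^2(L-1)+2\le 2L^3-1$ components.

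Cut the walk at its step arcs. Each piece uses only growth arcs, so it contains at most $L$ distinct pairs. The piece starting at $\pi_r$ stays in one component if a later $\pi_s$ lies in the component of $\pi_r$. Hence every component met by the walk is met by the initial piece, or by a piece starting at the last $\pi_r$ of some component. There are at most $2L^3$ such pieces. ∎

**Proof of Proposition 1.** We begin with a fact about networks without simple circles. Let $V$ and $Y$ be disjoint connected sets of agents with no link between them. Let $a\ne b$ lie outside both, and let each have a neighbor in $V$ and a neighbor in $Y$. Then $a$ and $b$ form a hinge.

To prove this, take a shortest path from $a$ to $b$ with nonempty interior contained in $V$, and another with nonempty interior contained in $Y$. The only possible chord of either path is $ab$. If $a$ and $b$ were unlinked, the two paths would form a simple circle. So they are linked. Each path together with $ab$ is then a chordless circle, and hence a triangle. The two interior agents are unlinked common neighbors of $a$ and $b$.

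Now fix a signal index $(j,\tau)$ and let $U_t=\{i:(j,\tau)\in X^i_t\}$. This set is empty for $t\le\tau$, and $U_{\tau+1}=\{j\}$. I claim that for $t>\tau$ and every clique $K$,
$$\mathbf 1[K\subseteq U_{t+1}]=\mathbf 1[K\subseteq U_t]+\sum_{h\in B_t\cap g_K}\big(\mathbf 1[h\in U_t]-\mathbf 1[K+h\subseteq U_t]\big). \tag{3}$$
If $K\subseteq U_t$, each summand is zero and (3) holds. Otherwise let $Y=K\setminus U_t$, and let $Z$ be the set of agents in $U_t$ with a neighbor in $Y$.

Any two members of $Z$ form a hinge. To see this, let $V=\bigcup_{r<t}(B_r\cap U_r)$ be the set of agents who have already passed the signal on. If $V$ is empty, then $U_t=\{j\}$ and there is nothing to prove. Otherwise, by induction on time, $V$ is connected and $U_t=\bigcup_{h\in V}g_h$. So $V$ has no link to $Y$, and every member of $Z$ lies outside $V$ and has a neighbor in it. The fact above applies.

By orderliness, at most one member of $Z$ speaks in period $t$. The left side of (3) is one exactly when there is such a speaker $h$ and she is linked to all of $Y$. The members of $Z$ are pairwise linked and $K\cap U_t\subseteq Z$, so this last condition is equivalent to $h\in g_K$. The right side of (3) equals $|B_t\cap g_K\cap U_t|$, and $g_K\cap U_t\subseteq Z$. This proves (3).

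Write $X^K_t=\bigcap_{i\in K}X^i_t$. Suppose that every $p^K_t$ is proportional to the product of the likelihoods of the signals in $X^K_t$, as is true at $t=0$. Since $X_t^{K+h}\subseteq X_t^K\cap X_t^h$, a denominator in (1) can vanish only where its numerator and $p^K_t$ both vanish. At a state where $p^K_t$ vanishes, the updated estimate and the claimed posterior are both zero.

At all other states, (3) shows that each earlier signal enters (1) with exponent one if it belongs to $X^K_{t+1}$, and with exponent zero otherwise. The factor $\phi^K_t$ accounts for the signals of period $t$. This completes the induction.

Finally, by date $T_r$ each signal has reached everyone within distance $r$ of its recipient. So by $T_D$ it has reached everyone. ∎

**Proof of Lemma 4.** We first show that a moderated network with at least two agents has a dominated agent. Suppose it has none.

Let $\mathcal E$ be the set of pairs $(\{h\},C)$ with $h\notin C$. It is nonempty, and every step arc ends in it. Every pair in $\mathcal E$ has an outgoing step arc, because $g_h\not\subseteq g_c$ for $c\in C$.

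Choose $\pi=(\{h\},C)\in\mathcal E$ from which the fewest pairs of $\mathcal E$ are reachable, counting $\pi$ itself. Then every pair of $\mathcal E$ reachable from $\pi$ lies in the component $\mathcal C$ of $\pi$. In particular, $\mathcal C$ contains a step arc $\pi\to(\{h'\},\{h\})$. By Lemma 3(2), there is an agent $m$ such that all agents appearing in $\mathcal C$ lie in $g_m$.

We have $m\in g_C$ and $h'\notin g_C$, so $h'\ne m$. Since $h'$ is not dominated, there is $h''\in g_{h'}\setminus g_m$. Because $h'\in g_h\cap g_m$, the graph $\Gamma$ contains the walk
$$(\{h\},C)\to(\{h,m\},C)\to(\{h'\},\{h,m\})\to(\{h''\},\{h'\}).$$
Its last pair is in $\mathcal E$, and hence in $\mathcal C$. This contradicts $h''\notin g_m$.

Now delete an agent $v$ with $g_v\subseteq g_w$ and $w\ne v$. The network stays connected. It stays moderated, because $w$ can replace $v$ as a moderator. Its Euler characteristic is unchanged, because the cliques containing $v$ cancel in pairs when $w$ is added or removed. Repeating this leaves a single agent, for whom $\chi=1$. ∎

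**Proof of Proposition 2.** Write $d_t(A,C)=d_{A,C}(z_t)$. By (2) and Lemma 2,
$$d_{t+1}(A,C)=d_t(A,C)-\sum_{h\in B_t\cap g_A\cap g_C}d_t(A+h,C)+\sum_{h\in (B_t\cap g_A)\setminus g_C}d_t(\{h\},A). \tag{4}$$
This holds for all pairs when $t\ge T$. It holds at all dates when $|A|\ge2$, because signals enter only singleton entries.

Call a clique *inert* if it contains two distinct agents who do not form a hinge. Cliques containing an inert clique are inert. By orderliness, any clique containing two members of $B_t$ is inert.

*Claim 1. If $A$ is inert, then $d_t(A,C)=0$ for all $t$.*

Two unlinked agents in $g_A$ would make every two members of $A$ a hinge. So $g_A$ is a clique. It contains $C$, and hence $g_A\subseteq g_C$. The last sum in (4) is therefore empty, and the other terms have inert first coordinates. The claim follows by induction from $z_0=0$.

*Claim 2. Let $\mathcal F$ be a family of cliques. Suppose the numbers $y_t(A)$, for $A\in\mathcal F$ and $t\ge T_r$, vanish for inert $A$ and satisfy*
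$$y_{t+1}(A)=y_t(A)-\sum_{h\in B_t:\ A+h\in\mathcal F}y_t(A+h). \tag{5}$$
*Then they all vanish from $T_{r+1}$ on.*

Let $k\in B_t$ and $k\in A$. The term $h=k$ cancels $y_t(A)$. Every other term involves a clique containing two speakers, so it is zero. Thus $y_{t+1}$ vanishes on all cliques of $\mathcal F$ containing $k$, and (5) preserves this afterwards. Everyone speaks during the round, which proves the claim.

*Claim 3. Let $\mathcal C$ be a component, and let $\mathcal D$ be the set of pairs reachable from it, including $\mathcal C$. If all gaps in $\mathcal D\setminus\mathcal C$ vanish from $T_r$ on, then all gaps in $\mathcal D$ vanish from $T_{r+3}$ on.*

If no step arc lies inside $\mathcal C$, then $\mathcal C$ is a single pair $(A,C)$. For $t\ge T_r$, equation (4) reads
$$d_{t+1}(A,C)=(1-|B_t\cap A|)\,d_t(A,C).$$
Either $A$ is inert, or its members speak one at a time. In both cases the gap vanishes from $T_{r+1}$ on.

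Otherwise, the agents appearing in $\mathcal C$ are the members of a loop. Let $m$ moderate it, and put
$$\mathcal D_m=\{(A,C)\in\mathcal D:A\cup C\subseteq g_m\}\supseteq\mathcal C .$$
Consider (4) for a pair in $\mathcal D_m$ at a date $t\ge T_r$. A speaker $h\notin g_m$ contributes the gap of a pair containing $h$. That pair lies in $\mathcal D\setminus\mathcal C$, so the term is zero. We may therefore restrict both sums to $h\in g_m$, and the pairs that remain all lie in $\mathcal D_m$. For $h\in g_m$, adding $m$ to $A$ or to $C$ does not change which sum, if either, contains $h$.

*First round.* Fix $C$, and let $\mathcal F$ consist of those $A$ for which both $(A,C)$ and $(A,C+m)$ lie in $\mathcal D_m$. For $A\in\mathcal F$, we have $A+h\in\mathcal F$ exactly when $h\in g_A\cap g_C\cap g_m$. Put
$$y_t(A)=d_t(A,C)-d_t(A,C+m).$$
When we subtract the two instances of (4), their last sums cancel, leaving (5). By Claims 1 and 2, for $t\ge T_{r+1}$,
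$$d_t(A,C)=d_t(A,C+m)\quad\text{whenever both pairs lie in }\mathcal D_m. \tag{6}$$

*Second round.* Fix $C$, and now let $\mathcal F=\{A:(A,C)\in\mathcal D_m\}$. For $A\in\mathcal F$, again $A+h\in\mathcal F$ exactly when $h\in g_A\cap g_C\cap g_m$. In particular, $A+m\in\mathcal F$. Put
$$y_t(A)=d_t(A,C)-d_t(A+m,C).$$
Subtracting the two instances of (4) gives (5), plus terms $d_t(\{h\},A)-d_t(\{h\},A+m)$ in which both pairs lie in $\mathcal D_m$. These terms vanish by (6). By Claims 1 and 2, for $t\ge T_{r+2}$,
$$d_t(A,C)=d_t(A+m,C)\quad\text{for all }(A,C)\in\mathcal D_m. \tag{7}$$

*Third round.* Every member $h\ne m$ of the loop forms a hinge with $m$. Indeed, if $h\in K_s$, choose distinct unlinked agents in $K_{s-1}$ and $K_{s+1}$. Both lie in $g_h\cap g_m$. Since they are unlinked, neither is $h$ or $m$.

Take a period $t$ of the third round in which $m$ speaks. By orderliness, no speaker other than $m$ is a member of the loop. For $(A,C)\in\mathcal C$, the other speakers therefore contribute gaps in $\mathcal D\setminus\mathcal C$, which are zero. By (4) and (7),
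$$d_{t+1}(A,C)=d_t(A,C)-d_t(A+m,C)=0.$$
All gaps in $\mathcal D$ are now zero. They stay zero because no arc leaves $\mathcal D$. This proves Claim 3.

Let the height of a component be the largest number of components met by a walk starting in it. By Claim 3 and induction, the gaps in a component of height $r$ vanish from $T_{3r}$ on. By Lemma 3(3), all gaps vanish from $T_{6L^4}$ on.

Since the network is connected, all entries of $z_t$ then equal one number $\bar z$. By Lemma 1(1) and (2),
$$\chi\,\bar z=\sigma(z_t)=\sum_i\sum_{\tau<T}\lambda^i_\tau .$$
By Lemma 4, $\chi=1$, so $\bar z$ is the Bayesian log-odds. The two states were arbitrary. ∎

**Proof of Corollary 1.** By (2), $z^i_t$ is a linear combination of the $\lambda^j_\tau$ with $\tau<t$, with coefficients that do not depend on the signals. Apply Proposition 2 with a single informative signal $x^j_\tau$ and $T=\tau+1$. It shows that the coefficient of $\lambda^j_\tau$ equals one when $t-\tau>6L^4b$.

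At most $6L^5b$ coefficients remain. Each is an entry of a product of at most $6L^4b$ matrices from a finite set, so they are uniformly bounded. The $\lambda^j_\tau$ are bounded too, which gives the first claim.

By the strong law of large numbers, the observer's log-odds of the true state against another state, divided by $t$, converge almost surely to the sum of the agents' Kullback–Leibler divergences between those states. This sum is positive by assumption, and $z^i_t/t$ has the same limit. ∎

**Proof of Proposition 3.** Let $K_1,\dots,K_\ell$ be a loop with no moderator. For each $r$, choose $h_r\in K_r\setminus g_{K_{r-2}}$. Put $j=h_1$ and $f=d_{\{j\},K_0}$. Since $K_0\subseteq g_{K_{-1}}$, we have $j\notin K_0$, and so $f(e_j)=1$.

Starting from $(\{h_r\},K_{r-1})$, take a growth arc for each member of $K_r$, and then step to $(\{h_{r+1}\},K_r)$. Going once around the loop and applying Lemma 2 gives
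$$f=\pm fR_{c_1}R_{c_2}\cdots R_{c_q},$$
where the list $c_1,\dots,c_q$ contains every member of the loop.

For each agent $h$, there is a position $s$ with $c_s\notin g_h$, because $h$ is not a moderator. By Lemma 1(2), we can insert $P_h$ immediately to the left of $R_{c_s}$ without changing the product. Do this for all $L$ agents. Then write each $R_{c_s}$ as $P_{c_s}-I$ and expand:
$$f=\sum_{k=1}^{2^q}\pm fQ_k. \tag{8}$$
Each $Q_k$ is a product of at most $q+L$ operators $P_h$, and every agent appears in it. Read from right to left, $Q_k$ describes a block of periods with one speaker each, during which everyone speaks.

By (8), whenever $f(z)\ne0$ there is a $k$ with $f(Q_kz)\ne0$. Choose any speaker in period 0. Starting from $u_1=e_j$, append such blocks one after another, and let $u_t$ be the resulting arrays. The schedule depends only on the network. Everyone speaks in any $b=2(q+L)$ consecutive periods, and $f(u_t)\neq0$ infinitely often.

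It is impossible that $u^i_t\to1$ for all $i$. The entries of $u_t$ are integers, so all reports would eventually equal one. By Lemma 1(3), all entries would then eventually equal one, giving $f(u_t)=0$ for all large $t$.

Now take two realizations that differ only in $x^j_0$, which is uninformative in one and informative in the other. Choose two states for which the informative value has log-likelihood ratio $\lambda\ne0$. By (2), the two arrays of log-odds differ by $\lambda u_t$. The Bayesian log-odds are finite and differ by $\lambda$. So convergence to the Bayesian posterior fails in at least one of the two realizations.

Thus, given the state and all other signals, failure occurs either for the uninformative value of $x_0^j$ or for all its informative values. This gives the probability bound. If all signals are uninformative, the estimates are correct, which gives the last claim. ∎

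**Proof of Proposition 4.** Let each agent's signal have log-likelihood ratio $0$, $\lambda$ or $-\lambda$, where $\lambda>0$. In both parts, only signals of period 0 are informative, and the speaker in period 0 is arbitrary. Under a strongly Bayesian rule, each report in log-odds is the sum of the log-likelihood ratios that have reached the speaker.

(1) Let $c_0,c_1,\dots,c_{\ell-1}$ be a simple circle. From period 1, let $c_2,c_3,\dots,c_{\ell-1},c_1$ speak in that order. Give $\lambda$ to $c_2$, give $-\lambda$ to each of $c_1$ and $c_{\ell-1}$, and give $0$ to everyone else. Of these speakers, $c_0$ hears only $c_{\ell-1}$ and $c_1$, and both report zero. She observes exactly what she would if all signals were uninformative. Yet her log-odds must be $-\lambda$ in one case and $0$ in the other.

(2) Let $k,k'$ be unlinked common neighbors of a hinge in $B$. Put $H=B\cap\mathrm N_k\cap\mathrm N_{k'}$, so that $|H|\ge2$. Let $B_1=\{k'\}$ and $B_2=B$. Give $\lambda$ to $k'$, give $-\lambda$ to each member of $H$, and give $0$ to everyone else. Every report that $k$ hears through period 2 is zero. Yet her log-odds at date 3 must be $(1-|H|)\lambda\ne0$. ∎

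**Proof of Proposition 5.** If $v$ is dominated by $w$, the cliques within $\mathrm N_v$ other than $\{w\}$ cancel in pairs when $w$ is added or removed. So $\mathrm N_v$ has Euler characteristic one. Hence dismantlable networks are reducible.

We show by induction on the number of agents that a reducible network has $\chi=1$, and that some finite list of single speakers takes every array $z$ to the constant array with value $\sigma(z)$. This is trivial for one agent.

Let $v$ be the first agent in the ordering. The network without $v$ is reducible, and
$$\sum_{K\ni v}(-1)^{|K|-1}=1-\chi(\mathrm N_v)=0. \tag{9}$$
So deleting $v$ does not change $\chi$, and $\chi=1$. Put $S=\sigma(z)$. By Lemma 1(1), speaking preserves this value. The list has three parts.

First let $v$ speak. All entries containing $v$ become equal, so by (9) they contribute zero to $\sigma$. The other entries contribute $S$.

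Next use the list for the network without $v$. The entries not containing $v$ evolve as they would in that network, so they all become $S$.

Finally let each agent other than $v$ speak once. The entries not containing $v$ stay at $S$, so each speaker reports $S$. By Lemma 1(3), all entries except possibly $z^v$ now equal $S$. Then $S=\sigma=\chi S+(z^v-S)$, so $z^v=S$ as well. This completes the induction.

Divide the periods from $T$ on into disjoint blocks with the length of this list. Each block matches the list independently, with the same positive probability. The first match has finite expected time. It makes every entry equal to $\sigma(z_T)$, the Bayesian log-odds, and constant arrays never change afterwards. ∎

**Proof of Proposition 6.** Given a loop, choose for each $r$ distinct unlinked agents $a_r\in K_r$ and $b_{r+2}\in K_{r+2}$. Traverse the loop once for each agent $v$. On that traversal, replace $K_r$ by $\{a_r,b_r\}\cup(K_r\cap\{v\})$. The concatenation is a loop with the same members, and its cliques have at most three agents.

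Now form a directed graph whose nodes are the pairs $(K,K')$ with $|K|,|K'|\le3$. Draw an arc from $(K,K')$ to $(K',K'')$ when $K\cup K''$ is not a clique. This graph has $O(L^6)$ nodes, and its closed walks are exactly the loops of such small cliques.

A strongly connected component that contains an arc has a closed walk through all its nodes. So the network is moderated if and only if the agents appearing in each such component lie in a single set $g_m$. Building the graph, finding its components, and checking each candidate $m$ take polynomial time. ∎
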